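# A quadratically convergent Newton-type method for calibrating least squares covariance matrices, assuming only that a solution exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li showed that a projected semismooth Newton method for the least squares covariance problem converges quadratically under constraint nondegeneracy and strict complementarity. We give a different Newton-type method that needs only feasibility: Slater's condition may fail, and Lagrange multipliers need not exist. The iterates converge globally and Q-quadratically, and the matrices they represent converge R-quadratically. However degenerate the problem is, an iteration takes at most two spectral decompositions and polynomially many exact arithmetic operations. The result extends to every solvable lexicographic problem over the semidefinite cone whose objectives are convex quadratics with a strongly convex sum. This includes correlation matrix problems with inconsistent constraints ranked by priority. We do not bound the number of iterations that precede the quadratic phase.

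**Keywords:** Covariance matrix; Quadratic convergence; Degeneracy; Lexicographic optimization; Gauss–Newton method

## 1. Introduction

This paper is concerned with the least squares calibration of a covariance matrix,

$$
\begin{aligned}
\min_{X\in\mathcal S^n}\quad&\tfrac12\|X-G\|^2\\
\text{s.t.}\quad&\langle A_i,X\rangle=b_i,\quad i=1,\dots,p,\\
&\langle A_i,X\rangle\ge b_i,\quad i=p+1,\dots,p+q,\\
&X\succeq0,
\end{aligned}\tag{1}
$$

where $G$ and the $A_i$ belong to the space $\mathcal S^n$ of real symmetric matrices. Write $\mathcal AX=(\langle A_i,X\rangle)_i$, and let $\Pi$ be the projection onto the positive semidefinite cone. Most algorithms for (1) work with the dual problem [5,18]

$$
\min_y\ \theta(y):=\tfrac12\|\Pi(G+\mathcal A^*y)\|^2-b^Ty\qquad\text{s.t.}\quad y_i\ge0,\ \ i>p.\tag{2}
$$

For the nearest correlation matrix problem, where the only linear constraints are $X_{ii}=1$, Qi and Sun [21] proved that the semismooth Newton method for (2) converges quadratically. Li and Li [16] treated inequalities by combining that method with the projected Newton method of Bertsekas [4]. Their main result [16, Theorem 3.3] is quadratic convergence under constraint nondegeneracy and strict complementarity. The smoothing Newton method of Gao and Sun [10] dispenses with the second condition but keeps the first.

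These hypotheses have since been weakened in several ways. Feng, Ding and Li [9] obtain a local quadratic rate under weak forms of the strict Robinson and second order conditions. Bao et al. [1] give a globalized Gauss–Newton method on strata of fixed inertia, with a quadratic rate under the strict Robinson and second order sufficient conditions. Hu et al. [11] obtain a superlinear rate from an error bound and a smoothness condition. For polyhedral projection, Ding, Feng and Li [7] prove superlinear convergence without regularity assumptions. For strictly feasible linear semidefinite programs, Mohammad-Nezhad, Sampourmahani and Terlaky [19] remove strict complementarity by reparametrizing the central path as in [2]. They assume a uniform regularity of the predictor, whose order must be at least a ramification index of the path. Finally, general techniques for singular roots restore quadratic convergence, with cost bounds that depend on the multiplicity [14,15].

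All the optimization results just mentioned concern problems that have Lagrange multipliers. A feasible instance of (1) need not have any, and the dual Newton method then breaks down [12]. Fixing a single correlation at one can already cause this (Example 1). Constraints that come from different sources may even be inconsistent. One would then like to satisfy them as well as possible, in order of priority; see [6] for least-violation solutions of quadratic programs. We therefore ask whether the mere existence of a solution is enough for quadratic convergence at polynomial cost per iteration.

The main contribution of this paper is a method for which it is enough. In exact arithmetic, it converges R-quadratically

* to the solution of (1), whenever (1) is feasible;
* to the least-norm solution of (2), whenever (2) has a solution;
* to the nearest least-violation matrix, for any number of priority levels, whenever that matrix exists.

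The second statement removes both hypotheses of [16, Theorem 3.3]. The other two cover problems that have no KKT point. All three follow from Theorem 3.7, which treats lexicographic convex quadratic problems and gives a Q-quadratic rate in the variables of the method. The method is not that of [16], and its iterations are much more expensive (Remark 2).

As in [4,16], we estimate an active structure, project onto it, and take a Newton step. The key point is the choice of that structure. We replace the active set by the orders of magnitude of two spectra along a penalty-barrier path: that of the matrix and that of the Hessian. These orders define a system of equations of polynomial size, without multipliers. We prove that its Jacobian at the solution is always injective once the obvious rotations are factored out (Lemma 3.4).

Several ingredients are borrowed. Different decay rates of eigenvalues appear in Sturm [24]. Sremac, Woerdeman and Wolkowicz [22,23] use log-determinant paths and eigenvalue ratios to detect faces and ranks. Our equations resemble the staircase certificates of Liu and Pataki [17], and treating null vectors as unknowns is the idea of deflation [15]. Slowly vanishing identification thresholds are in the spirit of [8]. Lemma 3.4 was suggested by the rigidity of optimal weighted flags in invariant theory, cf. [13], although no result of that theory is used.

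Section 2 describes the method and Section 3 proves its convergence. Section 4 applies the result to (1) and (2).

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $J^\dagger$ is the Moore–Penrose inverse. We write $\alpha\asymp\beta$ if $\alpha/\beta$ stays between two positive constants as $t\downarrow0$, and use the same symbol for two-sided bounds in the semidefinite order. For skew-symmetric $\Omega$, the matrix $\operatorname{cay}(\Omega)=(I-\Omega/2)^{-1}(I+\Omega/2)$ is orthogonal and equals $I+\Omega+O(\|\Omega\|^2)$.

## 2. The Newton-type method

This section introduces the general problem, the equations to be solved, and the algorithm.

Let $\mathcal E$ be the space of block diagonal matrices $U=\operatorname{Diag}(X,s_1,\dots,s_q)$ with $X\in\mathcal S^n$ and $s_i\in\mathbb R$. Put $N=n+q$ and $d=\dim\mathcal E=n(n+1)/2+q$. Let $\mathcal K=\{U\in\mathcal E:U\succeq0\}$, and let $\mathcal O$ be the group of matrices $\operatorname{Diag}(P_1,I_q)$ with $P_1$ orthogonal.

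Let $f_1,\dots,f_L$ be convex quadratic functions on $\mathcal E$, possibly linear. Throughout, their Hessians $\mathcal M_r$ satisfy

$$\mathcal M_1+\dots+\mathcal M_L\succ0.\tag{3}$$

This can always be arranged by appending $\frac12\|U\|^2$ as a last objective. The lexicographic problem is to find a point of $\mathcal F_L$, where

$$\mathcal F_0=\mathcal K,\qquad \mathcal F_r=\operatorname{argmin}\{f_r(U):U\in\mathcal F_{r-1}\},\quad r=1,\dots,L.\tag{4}$$

A feasible problem (1) is the case

$$L=2,\qquad f_1=\tfrac12\|\mathcal AX-(0,s)-b\|^2,\qquad f_2=\tfrac12\|X-G\|^2.\tag{5}$$

**The path.** For an integer $\kappa\ge2$, put $\kappa_r=\kappa^{L-r}$. For $0<t\le\frac12$, define

$$\Psi(U)=\sum_{r=1}^Lt^{-2\kappa_r}f_r(U)-\log\det U,\qquad U\succ0.$$

By (3), $\Psi$ has a unique minimizer $U(t)$. It is smooth and semialgebraic in $t$, and is characterized by

$$\sum_rt^{-2\kappa_r}\nabla f_r(U(t))=U(t)^{-1}.\tag{6}$$

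The Hessian of $\Psi$ at $U$ defines the norm

$$\|h\|_U^2=\sum_rt^{-2\kappa_r}\langle h,\mathcal M_rh\rangle+\|U^{-1/2}hU^{-1/2}\|^2.$$

Let $\|\cdot\|_U^*$ be its dual norm. We will choose $\kappa$ by monitoring

$$\sigma(U,t)=\max_r\ t^{-2\kappa_r}\|\nabla f_r(U)\|_U^*.$$

**The equations.** Let $a\in\mathbb R^N_+$ and $v\in\mathbb R^d$ be given, and assign the *weight* $a_i+a_j$ to position $(i,j)$. For $h\in\mathcal E$, the matrix $[h]_w$ keeps the entries of $h$ of weight $w$ and has zeros elsewhere. The matrices $[h]_{>w}$ and $[h]_{\ge w}$ are defined likewise.

The unknown is a triple $z=(\Lambda,P,H)$. Here $\Lambda=[\Lambda]_0\in\mathcal E$, $P\in\mathcal O$, and $H=(H_1,\dots,H_d)$ is an orthonormal basis of $\mathcal E$, which we also regard as an orthogonal $d\times d$ matrix. The triple represents the matrix $P\Lambda P^T$. Let $\Phi(z)=0$ denote the following system, where $1\le l\le d$ and $1\le r\le L$:

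$$
\begin{aligned}
&[P^TH_lP]_{>v_l}=0,\\
&\mathcal M_rH_l=0&&\text{if }v_l<\kappa_r,\\
&\langle\nabla f_r(P\Lambda P^T),H_l\rangle=0&&\text{if }v_l<2\kappa_r.
\end{aligned}\tag{7}
$$

A *direction* is a triple $u=(\dot\Lambda,\Omega,\Gamma)$ with the following properties:

* $\dot\Lambda=[\dot\Lambda]_0\in\mathcal E$;
* $\Omega$ is a skew-symmetric $N\times N$ matrix supported in the leading $n\times n$ block, with $\Omega_{ij}=0$ if $a_i=a_j$;
* $\Gamma$ is a skew-symmetric $d\times d$ matrix with $\Gamma_{ll'}=0$ if $v_l=v_{l'}$.

Put $z\oplus u=(\Lambda+\dot\Lambda,\,P\operatorname{cay}(\Omega),\,H\operatorname{cay}(\Gamma))$, and let $J(z)$ be the derivative of $u\mapsto\Phi(z\oplus u)$ at $u=0$. The Gauss–Newton step is

$$\mathcal N(z)=z\oplus\big(-J(z)^\dagger\Phi(z)\big).\tag{8}$$

These definitions use $a$ and $v$ only through comparisons between members of the list

$$a_i+a_j\ \ (1\le i\le j\le N),\qquad v_l,\qquad\kappa_r,\qquad2\kappa_r,\qquad0.\tag{9}$$

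A *pattern* $\pi$ assigns an integer label to each member of this list. The definitions make sense for any pattern if labels are compared in place of values. The pattern of $(a,v)$ labels the distinct values in (9) by $1,2,\dots$ in increasing order.

Let $\pi_{ii}$ and $\pi_l$ be the labels of $2a_i$ and $v_l$. Triples with the same pattern will be compared through

$$\iota(z)=\big(P\Lambda P^T,\ P\operatorname{Diag}(\pi_{ii})P^T,\ H\operatorname{Diag}(\pi_l)H^T\big).$$

**The estimate.** Let $t=2^{-\nu}$, and let $V\in\mathcal E$ be positive definite. Compute spectral decompositions

$$V=\hat P\operatorname{Diag}(\lambda)\hat P^T,\qquad\nabla^2\Psi(V)^{-1}=\hat H\operatorname{Diag}(\mu)\hat H^T,$$

with $\hat P\in\mathcal O$, $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_d$. Associate with the members of (9), respectively, the numbers

$$\sqrt{\lambda_i\lambda_j},\qquad\sqrt{\mu_l},\qquad t^{\kappa_r},\qquad t^{2\kappa_r},\qquad1.\tag{10}$$

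Sort these numbers in decreasing order, and cut the list between any two neighbours whose ratio exceeds $\nu$. Labelling the resulting groups $1,2,\dots$ gives a pattern $\hat\pi$. With this pattern, put

$$\hat z=([\operatorname{Diag}(\lambda)]_0,\hat P,\hat H).$$

Thus $\hat z$ represents the projection of $V$ onto an estimated face of $\mathcal K$.

**Algorithm 2.1.**

*Step 0.* Choose any $V\succ0$ in $\mathcal E$. Set $\kappa=2$, $\nu=1$ and $k=0$. Let $(\pi,z^0)$ be the estimate at $V$.

*Step 1.* With $t=2^{-\nu}$, compute $h=-\nabla^2\Psi(V)^{-1}\nabla\Psi(V)$ and $\eta=\|h\|_V$. If $\eta>\frac14$, replace $V$ by $V+h/(1+\eta)$ and go to Step 4.

*Step 2.* If $\sigma(V,t)>4(N+L)$, double $\kappa$ and go to Step 4.

*Step 3.* Compute the estimate $(\hat\pi,\hat z)$ at $V$. If $\hat\pi\ne\pi$ or $\|\iota(z^k)-\iota(\hat z)\|>1/\nu$, *restart*, that is, replace $(\pi,z^k)$ by $(\hat\pi,\hat z)$. In either case, increase $\nu$ by one.

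*Step 4.* Set $z^{k+1}=\mathcal N(z^k)$, using the pattern $\pi$. Increase $k$ by one and return to Step 1.

We write $U^k=\operatorname{Diag}(X^k,s^k)$ for the matrix represented by $z^k$.

**Remark 1.** Algorithm 2.1 departs from the method of [16] in three respects.

(i) The pattern takes the place of the estimated active set. It records how fast eigenvalues vanish, and not only which ones do.

(ii) The Newton step is applied to (7), which has a solution even when the KKT system has none.

(iii) Global convergence comes from the auxiliary matrix $V$, so no line search is applied to $z^k$.

We close the section with the cost of an iteration.

**Lemma 2.2.** *An iteration of Algorithm 2.1 requires at most two spectral decompositions, of orders $n$ and $d$, and $O(Ld^6+L^2)$ arithmetic operations, comparisons and square roots.*

**Proof.** For every pattern, (7) has $O(Ld^2)$ scalar equations and a direction has $O(d^2)$ coordinates. Each column of $J(z)$ can be formed in $O(Ld^3)$ operations. The least squares problem in (8) is solved by a complete orthogonal factorization in $O(Ld^6)$ operations.

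The numbers $2^{-\kappa_r}$ and $t^{\kappa_r}$ are stored. Updating them takes $L$ multiplications when $\nu$ increases, and $O(L^2)$ squarings when $\kappa$ doubles. The remaining work is sorting and linear algebra of order $d$, which fits within the stated bound. □

## 3. Convergence analysis

We first prove that the auxiliary matrices converge. We then show that (7) has a regular solution and that the algorithm finds it. Besides (3), the only hypothesis in this section is the following.

**Assumption 1.** Problem (4) has a solution, that is, $\mathcal F_L\ne\emptyset$.

The strictly convex function $\sum_rf_r$ is constant on the convex set $\mathcal F_L$, so the solution $U^*=\operatorname{Diag}(X^*,s^*)$ is unique. Adding constants to the $f_r$ does not affect the algorithm, and we assume $f_r(U^*)=0$ for all $r$. Then $f_r\ge0$ on $\mathcal F_{r-1}$, with equality exactly on $\mathcal F_r$. Convexity and (6) give

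$$\sum_rt^{-2\kappa_r}f_r(U(t))\le\langle U(t)^{-1},U(t)-U^*\rangle\le N.\tag{11}$$

We use two groups of standard facts.

**(F1)** A semialgebraic function of $t>0$ has a convergent Puiseux expansion near $0$ (see [3]). In particular, it has a limit in $[-\infty,\infty]$. If it is positive, it is $\asymp t^\alpha$ for some rational $\alpha$. If it is bounded, $t$ times its derivative tends to $0$. A semialgebraic function of one variable grows at most polynomially at infinity.

**(F2)** The function $\Psi$ is self-concordant. The damped step in Step 1 therefore keeps $V\succ0$ and decreases $\Psi$ by at least $\eta-\log(1+\eta)$. If $\eta<1$, then $\|V-U(t)\|_V\le\eta/(1-\eta)$ [20, Section 4.1].

**Lemma 3.1.** *There is $\bar\kappa$ such that $\sigma(U(t),t)\le2(N+L)$ for all $\kappa\ge\bar\kappa$ and all $t\in(0,\frac12]$.*

**Proof.** For $0\le r<L$ and positive weights $\omega_j$, define

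$$e_r(\omega_{r+1},\dots,\omega_L)=-\min_{U\in\mathcal F_r}\sum_{j>r}\omega_jf_j(U).$$

Since $f_1,\dots,f_r$ vanish on $\mathcal F_r$, the objective is coercive there by (3). Hence $e_r$ is finite. It is also convex, and so continuous, and it is semialgebraic. Moreover $e_{L-1}=0$.

Fix $1\le r<L$ and $\omega'=(\omega_{r+1},\dots,\omega_L)$. The function $e_{r-1}(\omega_r,\omega')$ is nonincreasing in $\omega_r$ and is at least $e_r(\omega')$. For $\omega_r\ge1$, the minimizers that define it lie in the compact set

$$\Big\{U\in\mathcal F_{r-1}:f_r(U)+\sum_{j>r}\omega_jf_j(U)\le0\Big\}.$$

Thus $\omega_rf_r$ is bounded at these minimizers, and their limit points as $\omega_r\to\infty$ lie in $\mathcal F_r$. It follows that $e_{r-1}(\omega_r,\omega')\downarrow e_r(\omega')$. By Dini's theorem, the convergence is uniform for $\omega'\in[1,R]^{L-r}$. So

$$\beta_r(R)=\min\{\omega_r\ge1:\ e_{r-1}(\omega_r,\cdot)\le e_r+1\text{ on }[1,R]^{L-r}\}$$

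is finite, nondecreasing and semialgebraic. By (F1), there is $\alpha\ge1$ with $\beta_r(R)\le R^\alpha$ for all $r$ and all $R\ge2$. Consequently,

$$e_0(\omega)\le L-1\quad\text{if }\omega_L\ge2\text{ and }\omega_r\ge\omega_{r+1}^\alpha\text{ for all }r<L.\tag{12}$$

Let $\kappa\ge\bar\kappa:=2\alpha+1$, and let $\omega_r=\rho_rt^{-2\kappa_r}$ with arbitrary $\rho_r\in[\frac12,2]$. Then $\omega_L\ge2$. With $x=t^{-2\kappa_{r+1}}\ge4$, we also have $\omega_r\ge x^\kappa/2\ge x^{2\alpha}\ge\omega_{r+1}^\alpha$. Hence (12) applies.

Put $g_r=t^{-2\kappa_r}f_r$ and $g=\sum_rg_r$. We obtain $g\pm\frac12g_r\ge1-L$ on $\mathcal K$, that is,

$$|g_r|\le2(g+L-1)\quad\text{on }\mathcal K.$$

Let $U=U(t)$ and $\|h\|_U\le1$. Then $U\pm h\in\mathcal K$, and $g(U+h)+g(U-h)\le2N+1$ by (11). Therefore

$$2\langle\nabla g_r(U),h\rangle=g_r(U+h)-g_r(U-h)\le2(2N+2L-1),$$

which proves the claim. □

**Theorem 3.2.** *In Algorithm 2.1, $\kappa$ is eventually constant and $\nu\to\infty$. For the final value of $\kappa$, as $t\downarrow0$,*

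$$\|tU'(t)\|_{U(t)}=O(1),\qquad\|\mathcal M_r^{1/2}(U(t)-U^*)\|=O(t^{\kappa_r})\quad(1\le r\le L).\tag{13}$$

*The matrices $V$ used in Step 3 satisfy $V\asymp U(t)$, $\nabla^2\Psi(V)\asymp\nabla^2\Psi(U(t))$ and $\|V-U^*\|=O(t)$.*

**Proof.** For fixed $\kappa$ and $t$, the function $\Psi$ is bounded below. By (F2), Step 2 is therefore reached after finitely many iterations. At that point $\|V-U(t)\|_V\le\frac13$, so

$$\tfrac23V\preceq U(t)\preceq\tfrac43V,\qquad\tfrac34\|\cdot\|_V\le\|\cdot\|_{U(t)}\le\tfrac32\|\cdot\|_V.\tag{14}$$

Since $0\preceq t^{-2\kappa_r}\mathcal M_r\preceq\nabla^2\Psi(V)$, we also have $t^{-2\kappa_r}\|\nabla f_r(V)-\nabla f_r(U(t))\|_V^*\le\frac13$. Hence

$$\sigma(V,t)\le\tfrac32\sigma(U(t),t)+\tfrac13,\qquad\sigma(U(t),t)\le\tfrac43\big(\sigma(V,t)+\tfrac13\big).$$

By the first inequality and Lemma 3.1, $\kappa$ is never doubled once $\kappa\ge\bar\kappa$. So $\kappa$ becomes constant, and Step 3 is visited infinitely often. By the second inequality, $\sigma(U(t),t)$ is bounded along $t=2^{-\nu}$. By (F1), it is bounded as $t\downarrow0$.

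Differentiating (6) gives

$$\nabla^2\Psi(U(t))\,tU'(t)=\sum_r2\kappa_rt^{-2\kappa_r}\nabla f_r(U(t)),$$

so $\|tU'(t)\|_{U(t)}=O(1)$. It follows that

$$\|\mathcal M_r^{1/2}U'(t)\|=O(t^{\kappa_r-1}),\qquad\langle\nabla f_r(U(t)),U'(t)\rangle=O(t^{2\kappa_r-1}).$$

By (3), $U'$ is bounded, so $U(t)$ has a limit $\bar U\in\mathcal K$. Integration yields

$$\|\mathcal M_r^{1/2}(U(t)-\bar U)\|=O(t^{\kappa_r}),\qquad f_r(U(t))-f_r(\bar U)=O(t^{2\kappa_r}).$$

By (11), the sum $\sum_rt^{-2\kappa_r}f_r(\bar U)$ is bounded above. If $r$ were the first index with $f_r(\bar U)\ne0$, then $\bar U\in\mathcal F_{r-1}$ and $f_r(\bar U)>0$, and the sum would tend to $+\infty$. Hence $\bar U=U^*$, and (13) holds.

The last assertions follow from (13), (14) and the bound $\|h\|=O(t)\|h\|_V$, which is a consequence of (3). □

From now on, $\kappa$ has its final value and $c_r=\nabla f_r(U^*)$. The next lemma extracts the weights from the path.

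**Lemma 3.3.** *There are $P^*\in\mathcal O$ and $a\in\mathbb R^N_+$, with $a_1\le\dots\le a_n$, such that*

$$Y(t):=D^{-1}P^{*T}U(t)P^*D^{-1}\to Y\succ0,\qquad D=\operatorname{Diag}(t^{a_i}).\tag{15}$$

*Given any such $P^*$, change coordinates so that $P^*=I$, and define*

$$\mathcal H_w=\{h\in\mathcal E:\ [h]_{>w}=0,\ \ \mathcal M_rh=0\text{ whenever }\kappa_r>w\},\qquad\mathcal L_w=\{[h]_w:h\in\mathcal H_w\}.$$

*Then $[Y]_0=U^*$, and the following hold for every $w>0$.*

(i) $[Y]_w\in\mathcal L_w$.

(ii) *If $h\in\mathcal H_w$ and $w<2\kappa_r$, then $\langle c_r,h\rangle=0$.*

(iii) *If $h\in\mathcal H_w$ and $\mathcal M_rh=0$ whenever $\kappa_r\ge w$, then*

$$\langle Y^{-1},[h]_w\rangle=\sum_{r:\,2\kappa_r=w}\langle c_r,h\rangle.$$

**Proof.** Write $U(t)=\operatorname{Diag}(X(t),s(t))$. By (F1), every nonzero $x\in\mathbb R^n$ has an exponent $a(x)\ge0$ with $x^TX(t)x\asymp t^{2a(x)}$. Since $X(t)\succ0$, the sets $\{x:x^TX(t)x=O(t^{2\alpha})\}$ are nested subspaces. Choose an orthonormal basis $p_1,\dots,p_n$, with $a_i=a(p_i)$ nondecreasing, such that the subspace belonging to $\alpha$ is spanned by the $p_i$ with $a_i\ge\alpha$. This basis defines $P^*$. Define $a_{n+i}$ by $s_i(t)\asymp t^{2a_{n+i}}$.

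The positive definite matrix $Y(t)$ has a bounded diagonal, so it is bounded. By (F1), $Y(t)\to Y\succeq0$ and $tY'(t)\to0$. Every nonzero combination of the $p_i$ with $a_i=\alpha$ has exponent exactly $\alpha$. Hence the principal submatrix of $Y$ on $\{i:a_i=\alpha\}$ is positive definite for each value $\alpha$ of the $a_i$.

By (13), $tU'(t)\preceq CU(t)$ for some constant $C$. Put $B=\operatorname{Diag}(a)$. Since

$$D^{-1}P^{*T}\,tU'(t)\,P^*D^{-1}=BY(t)+Y(t)B+tY'(t),$$

we obtain $CY-BY-YB\succeq0$ in the limit. If $Yx=0$, the quadratic form of this matrix vanishes at $x$. The matrix therefore annihilates $x$, which gives $YBx=0$. So $\ker Y$ is invariant under $B$. If it were nonzero, it would contain an eigenvector of $B$, contrary to the preceding paragraph. This proves (15).

Now let $P^*=I$ and $\Delta=U(t)-U^*$. From $U(t)=DY(t)D$ we get $U^*=[Y]_0$, and $[\Delta]_w=t^w[Y(t)]_w$ for $w>0$. Consider the linear map

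$$h\mapsto\big([h]_{\ge w},\ (\mathcal M_rh)_{r:\,\kappa_r>w}\big).$$

By (13), the image of $t^{-w}\Delta$ converges to $([Y]_w,0)$. The range of the map is closed, and (i) follows.

For $h\in\mathcal H_w$, take the inner product of (6) with $t^wh$:

$$\sum_rt^{w-2\kappa_r}\langle c_r,h\rangle+\sum_rt^{w-2\kappa_r}\langle\Delta,\mathcal M_rh\rangle=\langle Y(t)^{-1},t^wD^{-1}hD^{-1}\rangle.$$

The right side tends to $\langle Y^{-1},[h]_w\rangle$. A term of the second sum vanishes if $\mathcal M_rh=0$. Otherwise $\kappa_r\le w$, and the term is $O(t^{w-\kappa_r})$ by (13). Hence the first sum is bounded. Its exponents are distinct, which gives (ii). Under the hypothesis of (iii), the second sum tends to zero, and (iii) follows. □

The subspaces $\mathcal H_w$ increase with $w$. They equal $\{0\}$ for $w<1$ by (3), and $\mathcal E$ for large $w$. Choose an orthonormal basis $H^*$ of $\mathcal E$ and numbers $1\le v_1\le\dots\le v_d$ such that

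$$\mathcal H_w=\operatorname{span}\{H_l^*:v_l\le w\}\quad\text{for all }w.$$

We call the pattern of $(a,v)$ the *true pattern*, and use it in the next three lemmas. In the original coordinates, put $\Lambda^*=P^{*T}U^*P^*$ and

$$\mathcal Z^*=\{(R^T\Lambda^*R,\ P^*R,\ H^*S)\},$$

where $R\in\mathcal O$ commutes with $\operatorname{Diag}(a)$, and $S$ is orthogonal and commutes with $\operatorname{Diag}(v)$.

The set $\mathcal Z^*$ is compact, each of its points represents $U^*$, and $\iota$ is constant on it. The matrix $P^*R$ also satisfies (15) and defines the same subspaces $\mathcal H_w$. So Lemma 3.3 applies at every point of $\mathcal Z^*$. By the definition of $\mathcal H_w$ and part (ii), $\Phi$ vanishes on $\mathcal Z^*$.

The following lemma plays the role that constraint nondegeneracy plays in [16].

**Lemma 3.4.** *$J(z)$ is injective for every $z\in\mathcal Z^*$.*

**Proof.** Choose coordinates in which $z=(U^*,I,H)$. Let $J(z)u=0$, where $u=(\dot\Lambda,\Omega,\Gamma)$. Put

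$$T_\Omega h=\Omega h+h\Omega^T,\qquad\xi=\dot\Lambda+T_\Omega U^*,$$

so that $\xi$ is the variation of $P\Lambda P^T$. Let $h\mapsto\dot h$ be the linear map that sends $H_l$ to $\sum_{l'}\Gamma_{l'l}H_{l'}$. Linearize (7) and combine the equations with $v_l\le w$. For every $h\in\mathcal H_w$, this gives

$$
\begin{aligned}
&[\dot h-T_\Omega h]_{>w}=0,\\
&\mathcal M_r\dot h=0&&\text{if }w<\kappa_r,\\
&\langle c_r,\dot h\rangle=-\langle\mathcal M_r\xi,h\rangle&&\text{if }w<2\kappa_r.
\end{aligned}\tag{16}
$$

Suppose that $(\Omega,\xi)\ne0$, and define

$$\delta=\max\big(\{a_i-a_j:\Omega_{ij}\ne0\}\cup\{\kappa_r:\mathcal M_r\xi\ne0\}\big).$$

The set is nonempty by (3). Moreover $\delta>0$, because $\Omega$ is skew-symmetric and vanishes where $a_i=a_j$.

Let $E$ keep the entries of $\Omega$ with $a_i-a_j=\delta$ and have zeros elsewhere. Then $E$ is nilpotent. Put $Th=Eh+hE^T$. Whenever $[h]_{>w}=0$, we have

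$$[T_\Omega h]_{>w+\delta}=0,\qquad[T_\Omega h]_{w+\delta}=T[h]_w.\tag{17}$$

Let $w>0$ and $h\in\mathcal H_w$. By (16) and (17), $\dot h\in\mathcal H_{w+\delta}$ and $[\dot h]_{w+\delta}=T[h]_w$. Also, $\mathcal M_r\dot h=0$ whenever $\kappa_r\ge w+\delta$. Lemma 3.3(iii), applied to $\dot h$, and the last line of (16) give

$$\langle Y^{-1},T[h]_w\rangle=-\sum_{r:\,2\kappa_r=w+\delta}\langle\mathcal M_r\xi,h\rangle.\tag{18}$$

A nonzero term on the right requires both $\mathcal M_r\xi\ne0$ and $\mathcal M_rh\ne0$. Then $\kappa_r\le\delta$ and $\kappa_r\le w$, which forces $w=\delta=\kappa_r$. We have shown that

$$T\mathcal L_w\subseteq\mathcal L_{w+\delta}\quad(w>0),\qquad T\mathcal L_w\perp Y^{-1}\quad(w>\delta).\tag{19}$$

By (17) with $w=0$ and the choice of $\delta$, we have $\xi\in\mathcal H_\delta$ and $[\xi]_\delta=T[Y]_0$. Thus $T[Y]_0\in\mathcal L_\delta$, and (18) with $h=\xi$ gives

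$$\langle Y^{-1},T^2[Y]_0\rangle=-\rho,\qquad\rho:=\sum_{r:\,\kappa_r=\delta}\langle\mathcal M_r\xi,\xi\rangle\ge0.$$

Together with Lemma 3.3(i) and (19), this shows that $T^{j-1}[Y]_w\in\mathcal L_{w+(j-1)\delta}$ for all $w\ge0$ and $j\ge2$. The index $w+(j-1)\delta$ exceeds $\delta$ unless $w=0$ and $j=2$. Summing over the components of $Y=\sum_w[Y]_w$, we obtain

$$\langle Y^{-1},T^2Y\rangle=-\rho,\qquad\langle Y^{-1},T^jY\rangle=0\quad(j\ge3).\tag{20}$$

If $E\ne0$, let $m\ge1$ be the largest integer with $E^m\ne0$. The binomial formula gives

$$T^{2m}Y=\binom{2m}{m}E^mY(E^m)^T.$$

This matrix is positive semidefinite and nonzero. Its inner product with $Y^{-1}$ is therefore positive, contradicting (20).

If $E=0$, then $\delta=\kappa_r$ for some $r$ with $\mathcal M_r\xi\ne0$, so $\rho>0$. But $T=0$, which again contradicts (20).

Hence $\Omega=0$ and $\xi=0$, and so $\dot\Lambda=0$. The first two lines of (16) now say that $\dot H_l\in\mathcal H_{v_l}$. Thus $\Gamma_{l'l}=0$ when $v_{l'}>v_l$. Since $\Gamma$ is skew-symmetric and vanishes where $v_{l'}=v_l$, we conclude that $\Gamma=0$. □

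Write $e(z)=\operatorname{dist}(z,\mathcal Z^*)$. The usual Gauss–Newton argument now applies, with a correction for the rotations $R$ and $S$.

**Lemma 3.5.** *There are $\epsilon_0,C>0$ such that $e(z)\le\epsilon_0$ implies*

$$e(\mathcal N(z))\le Ce(z)^2\le\tfrac12e(z),\qquad\|\mathcal N(z)-z\|\le Ce(z).$$

**Proof.** By Lemma 3.4 and compactness, $J(z)$ is injective and $J(z)^\dagger$ is uniformly bounded near $\mathcal Z^*$. Let $\bar z=(\bar\Lambda,\bar P,\bar H)\in\mathcal Z^*$ be nearest to $z=(\Lambda,P,H)$, and put $e=e(z)$.

The matrix $P^T\bar P$ is orthogonal and equals $I+O(e)$, so its symmetric part is $I+O(e^2)$. Write its skew-symmetric part as $\Omega+\Omega_0$, where $\Omega_0$ collects the entries with $a_i=a_j$. Then

$$\bar P\operatorname{cay}(-\Omega_0)=P\operatorname{cay}(\Omega)+O(e^2).$$

Define $\Gamma$ and $\Gamma_0$ from $H^T\bar H$ in the same way. Rotating $\bar z$ by $R=\operatorname{cay}(-\Omega_0)$ and $S=\operatorname{cay}(-\Gamma_0)$ gives a point $\tilde z\in\mathcal Z^*$, with first component $\tilde\Lambda$. The direction $\tilde u=(\tilde\Lambda-\Lambda,\Omega,\Gamma)$ satisfies $\tilde u=O(e)$ and $z\oplus\tilde u=\tilde z+O(e^2)$.

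Since $\Phi(\tilde z)=0$, Taylor's formula gives $\Phi(z)+J(z)\tilde u=O(e^2)$. Hence $-J(z)^\dagger\Phi(z)=\tilde u+O(e^2)$ and $\mathcal N(z)=\tilde z+O(e^2)$. Both claims follow for small $\epsilon_0$. □

**Lemma 3.6.** *There is $\gamma\in(0,1]$ such that, for all large $\nu$, the estimate in Step 3 has the true pattern and $e(\hat z)=O(2^{-\gamma\nu})$.*

**Proof.** Work in coordinates with $P^*=I$. By Theorem 3.2 and (15), we have $V\asymp D^2$ and, uniformly in $h$, $\|h\|_V\asymp\|\mathcal W_th\|$, where

$$\mathcal W_th=\big(D^{-1}hD^{-1},\ t^{-\kappa_1}\mathcal M_1^{1/2}h,\ \dots,\ t^{-\kappa_L}\mathcal M_L^{1/2}h\big).$$

Each vector $t^{v_l}\mathcal W_tH_l^*$ has a limit. The limit consists of $[H_l^*]_{v_l}$, of $\mathcal M_r^{1/2}H_l^*$ if $\kappa_r=v_l$, and of zeros otherwise. Limits that belong to different values of $v_l$ are orthogonal. If a combination of those with $v_l=w$ vanishes, the same combination of the $H_l^*$ lies in $\mathcal H_{w'}$ for some $w'<w$, and is therefore trivial. So the $d$ limits are linearly independent, and

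$$\Big\|\sum_lx_lH_l^*\Big\|_V^2\asymp\sum_lt^{-2v_l}x_l^2$$

uniformly in $x$. In the basis $H^*$, this means that $\nabla^2\Psi(V)^{-1}\asymp\operatorname{Diag}(t^{2v_l})$.

Now consider any symmetric matrices $M\asymp\operatorname{Diag}(t^{2\alpha_i})$, with $\alpha_i$ nondecreasing. By the minimax principle, the $i$th largest eigenvalue of $M$ is $\asymp t^{2\alpha_i}$. Let $x$ be a corresponding unit eigenvector. Evaluating $x^TMx$ and $x^TM^{-1}x$ gives

$$\sum_jt^{2\alpha_j}x_j^2=O(t^{2\alpha_i}),\qquad\sum_jt^{-2\alpha_j}x_j^2=O(t^{-2\alpha_i}).$$

Hence $x_j=O(t^{|\alpha_i-\alpha_j|})$. For some $\gamma\in(0,1]$, the eigenvector matrix is thus within $O(t^\gamma)$ of its block diagonal part. It is then also within $O(t^\gamma)$ of the orthogonal polar factor of that part, which commutes with $\operatorname{Diag}(\alpha)$.

Apply this to the leading block of $V$ and to $\nabla^2\Psi(V)^{-1}$. We get

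$$\hat P=P^*R+O(t^\gamma),\qquad\hat H=H^*S+O(t^\gamma),$$

with $R$ and $S$ as in the definition of $\mathcal Z^*$. Moreover, each number in (10) is $\asymp t^w$, where $w$ is the corresponding member of (9). Numbers with equal exponents have bounded ratios. For numbers with different exponents, the ratio of the larger to the smaller grows exponentially in $\nu$. So $\hat\pi$ is the true pattern for large $\nu$.

Finally, $\|V-U^*\|=O(t)$ gives $[\hat P^TV\hat P]_0=R^T\Lambda^*R+O(t^\gamma)$. □

We can now prove the main result.

**Theorem 3.7.** *Let $f_1,\dots,f_L$ be convex quadratic functions that satisfy (3), and suppose that (4) has a solution $U^*$. For every starting matrix $V\succ0$, Algorithm 2.1 has the following properties.*

(i) *It restarts finitely often, and $z^k$ converges to a point $z^\infty$ that represents $U^*$. For some $C$ and all large $k$,*

$$\|z^{k+1}-z^\infty\|\le C\|z^k-z^\infty\|^2.$$

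(ii) *There is $k_0$ such that $\|U^k-U^*\|\le2^{-2^{k-k_0}}$ for all $k\ge k_0$.*

(iii) *For all large $k$, we have $U^k\in\mathcal K$ and $\operatorname{rank}X^k=\operatorname{rank}X^*$, and $s_i^k=0$ exactly when $s_i^*=0$.*

**Proof.** Index the visits to Step 3 by $\nu$. By Lemma 3.6, there are $C_1$ and $\nu_0$ such that, for $\nu\ge\nu_0$, the estimated pattern is true and $e(\hat z)\le C_12^{-\gamma\nu}\le\epsilon_0$. The map $\iota$ is constant on $\mathcal Z^*$ and Lipschitz near it. After increasing $\nu_0$, we therefore have

$$e(z),\,e(\hat z)\le C_12^{-\gamma\nu}\quad\Longrightarrow\quad\|\iota(z)-\iota(\hat z)\|\le1/\nu\qquad(\nu\ge\nu_0).\tag{21}$$

Suppose first that a restart occurs at some visit $\nu_1\ge\nu_0$. At least one Gauss–Newton step is taken between consecutive visits, and each such step at least halves $e$ by Lemma 3.5. As long as no further restart has occurred, the iterate at a visit $\nu>\nu_1$ satisfies

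$$e(z^k)\le C_12^{-\gamma\nu_1}2^{-(\nu-\nu_1)}\le C_12^{-\gamma\nu}.$$

By (21) and induction, no further restart occurs.

Suppose instead that there is no restart at any visit $\nu\ge\nu_0$. Then the stored pattern is the true one, and along these visits $\iota(z^k)$ tends to the value of $\iota$ on $\mathcal Z^*$. In particular, these $z^k$ are bounded. Let $(\Lambda,P,H)$ be one of their limit points. Equality of the values of $\iota$ shows that $P^{*T}P$ commutes with $\operatorname{Diag}(a)$, that $H^{*T}H$ commutes with $\operatorname{Diag}(v)$, and that $P\Lambda P^T=U^*$. The limit point thus lies in $\mathcal Z^*$, and $e(z^k)\to0$ along the visits.

In both cases, from some index on there are no restarts and $e(z^k)\le\epsilon_0$. By Lemma 3.5, the steps are summable. Hence $z^k\to z^\infty\in\mathcal Z^*$, and $\|z^k-z^\infty\|\le2Ce(z^k)$. It follows that

$$\|z^{k+1}-z^\infty\|\le2C^2e(z^k)^2\le2C^2\|z^k-z^\infty\|^2.$$

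This proves (i). Part (ii) follows because $P\Lambda P^T$ is a locally Lipschitz function of $z$.

For large $k$, the matrix $\Lambda^k$ is supported on the principal block $\{i:a_i=0\}$. Its limit is positive definite on that block by Lemma 3.3. This gives (iii). □

**Remark 2.** Accuracy $\varepsilon<\frac12$ is reached after $k_0+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations, each with the cost given in Lemma 2.2. Neither that cost nor the order of convergence depends on a singularity degree, a multiplicity or a ramification index.

The index $k_0$ does depend on the data and the starting point, and we give no bound for it. The analysis also assumes exact data and exact arithmetic. A dense solution of (8) costs far more than a step of the methods in [10,16], which remain preferable for nondegenerate problems. We make no claim about numerical performance.

## 4. Applications and an example

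We now return to covariance matrices. Below, "R-quadratically" means that the error satisfies a bound of the form in Theorem 3.7(ii).

**(a) Applications of Theorem 3.7**

**Corollary 4.1.** *Algorithm 2.1, applied to the formulations given in the proof, has the following properties. In each case, the work per iteration in Lemma 2.2 is polynomial in $n+p+q$.*

(i) *If (1) is feasible, then $X^k$ converges R-quadratically to its solution.*

(ii) *If (2) has a solution, the algorithm yields vectors $y^k$ that converge R-quadratically to the solution of least norm. They are feasible for (2) for all large $k$.*

(iii) *Partition the linear constraints of (1), consistent or not, into nonempty groups $I_1,\dots,I_{L-1}$. Over $X\succeq0$, minimize successively the sums of squared violations in $I_1,\dots,I_{L-1}$, and then the distance to $G$. If this problem has a solution, then $X^k$ converges to it R-quadratically. A solution always exists if $I_1$ consists of the equations $X_{ii}=1$, $i=1,\dots,n$.*

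**Proof.** (i) Use (5). The quadratic form of $\mathcal M_1+\mathcal M_2$ is $\|\mathcal AX-(0,s)\|^2+\|X\|^2$, so (3) holds. The solution of (1), together with its slacks, solves (4).

(ii) Take $U=\operatorname{Diag}(Z,x)$ with $Z\in\mathcal S^n$ and $x\in\mathbb R^{2p+q}$. Put $y_i(x)=x_i-x_{p+q+i}$ for $i\le p$, and $y_i(x)=x_i$ for $p<i\le p+q$. Let

$$f_1=\tfrac12\|G+\mathcal A^*y(x)+Z\|^2-b^Ty(x),\qquad f_2=\tfrac12\|x\|^2.$$

Condition (3) holds. The minimum of $f_1$ over $Z\succeq0$ is attained and equals $\theta(y(x))$. The vectors $y(x)$ with $x\ge0$ are exactly the feasible points of (2), and the smallest $\|x\|$ for a given $y$ is $\|y\|$. Hence (4) has a solution, and it corresponds to the least-norm solution of (2). Put $y^k=y(x^k)$ and apply Theorem 3.7(ii) and (iii).

(iii) Put $f_r=\frac12\|(\mathcal AX-(0,s)-b)_{I_r}\|^2$ for $r<L$, and $f_L=\frac12\|X-G\|^2$. Condition (3) holds as in (i). Each slack occurs in exactly one $f_r$, and minimizing over it leaves half the squared violation of its constraint. So (4) is the stated problem. If $I_1$ fixes the unit diagonal, every later stage minimizes a continuous function of $X$ over a nonempty compact set. □

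**Remark 3.** Other objectives can be inserted between $f_1$ and $f_2$ in (5). One choice is an entrywise weighted distance, with some weights possibly zero. Another is a linear function $\langle C,X\rangle$. Theorem 3.7 applies whenever (1) is feasible and the inserted objective attains its minimum on the feasible set. In particular, it applies to every linear semidefinite program in the form of (1) whose optimum is attained, even if the duality gap is positive.

**(b) An example without multipliers**

**Example 1.** Let $n=3$, impose $X_{11}=X_{22}=X_{33}=X_{12}=1$, and take

$$G=\begin{pmatrix}1&1&\frac12\\1&1&-\frac12\\\frac12&-\frac12&1\end{pmatrix}.$$

Put $x=(1,-1,0)^T$ and $e_3=(0,0,1)^T$. Every feasible $X$ satisfies $Xx=0$, so $X_{13}=X_{23}$. The solution has $X^*_{13}=X^*_{23}=0$, and hence $X^*e_3=e_3$.

For an arbitrary $y$, let $X=\Pi(G+\mathcal A^*y)$ and $Z=X-G-\mathcal A^*y$. Then $XZ=0$ and $\|Z\|\le\|G+\mathcal A^*y\|$. The entries $(1,3)$ and $(2,3)$ of $\mathcal A^*y$ vanish, so

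$$e_3^TZx=e_3^T(X-X^*)x-1.$$

On the other hand, $e_3^TZx=e_3^TX^*Zx=e_3^T(X^*-X)Zx$. Comparing the two expressions gives $1=e_3^T(X-X^*)(I+Z)x$. Therefore

$$\|\Pi(G+\mathcal A^*y)-X^*\|\ge\frac1{\sqrt2\,(1+\|G+\mathcal A^*y\|)}\qquad\text{for all }y.$$

Thus (2) has no solution, and the convergence theorems of [10,16] do not apply. Moreover, for any dual iteration with bounded steps, the matrices $\Pi(G+\mathcal A^*y^k)$ have error at least $c/k$ for some $c>0$. By Corollary 4.1(i), the matrices produced by Algorithm 2.1 converge to $X^*$ R-quadratically.
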